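# Forecasting periodic time series without mixing: the exact price of an unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for time series are usually derived from exponential inequalities, and therefore require mixing or contraction. Alquier, Doukhan and Fan followed this route for periodic autoregressions of unknown period. We show that no assumption on the dependence is needed. For every process whose law has an unknown period $T$, an explicit forecaster satisfies an oracle inequality for the next observation, with leading constant one and a fast rate. Ignorance of the period costs about $2T\log T/n$, and the constant 2 is optimal among adaptive forecasters. We also determine the minimax excess risk over all periods up to $Q$. For $K$ experts and the logarithmic loss, it is equivalent to $(Q/n)\log(K\min\{Q^2,n\})$. Beyond the transition at $Q=\sqrt n$, the upper bound rests on a new local regret bound for sleeping experts. As an application, we obtain the minimax prediction rate for periodic Markov chains on a finite set.

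## 1 Introduction

Learning theory for time series usually proceeds in two steps. One first proves that empirical risks concentrate, and one then minimizes them. The first step needs quantitative information on the dependence, which is rarely available in practice.

Alquier, Doukhan and Fan (2019) carried out this programme for non-homogeneous contracting Markov chains, with seasonal data as their main motivation. For an autoregression of unknown period $T$, their penalized estimator has an excess risk of order $\sqrt{T\mathcal H/n}$, up to logarithms. Here $\mathcal H$ is the entropy of the class of predictors. The risk is averaged over the observation times, and the penalty involves the unknown contraction rate.

This leaves open the question that matters to a forecaster: how well can the *next* observation be predicted when the period is unknown, and what must be assumed about the dependence?

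We answer this question for the expected risk and exp-concave losses, which include the logarithmic loss and the bounded quadratic loss. Periodicity of the law is the only assumption. The process need not be Markov, mixing or ergodic. With $K$ candidate predictors and the logarithmic loss, a known period $T$ allows an excess risk of $(T/n)\log K$. For an unknown period we prove the following.

* One explicit forecaster has excess risk at most $\frac Tn\,[\log K+(2+o(1))\log T]$, simultaneously for all $T$. No forecaster that is nearly optimal on stationary processes improves on these constants.
* The minimax excess risk over all periods $T\le Q$ is
$$
(1+o(1))\,\frac Qn\,\big[\log K+\log\min\{Q^2,n\}\big].
$$

There are about $Q^2$ pairs (period, phase), and aggregation by exponential weights pays for all of them. However, a progression of period close to $Q$ meets only about $n$ others within the sample. Our main technical result shows that it is enough to pay for these.

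After a review of related work, Section 2 fixes the notations. Section 3 contains the upper and lower bounds. Section 4 applies them to Markov chains. The longer proofs are gathered in Section 5.

### 1.1 State of the art

The inequalities of Alquier, Doukhan and Fan (2019) extend those of Dedecker and Fan (2015). Their risk bounds hold with high probability and for Lipschitz losses, whereas ours hold in expectation. Fast rates for stationary mixing series are given by Alquier, Li and Wintenberger (2013). Bardet and Doukhan (2018) estimate periodic autoregressions whose period is known.

For general nonstationary data, Kuznetsov and Mohri (2015) bound the forecasting risk in terms of a discrepancy, and Brock and Nagler (2026) prove fast rates for weighted risk minimization under mixing. Adaptation to an unknown drift is studied by Giraud, Roueff and Sanchez-Perez (2015) and by Mazzetto and Upfal (2023). A logarithmic price for pointwise adaptation goes back to Lepski (1990).

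Averaging a sequential rule over sample sizes is a classical device; see Yang and Barron (1999). Han, Jana and Wu (2023) used it to predict stationary Markov chains without a spectral gap. Lemma 3.1 is a periodic version of this idea. Our lower bounds also borrow their idea of placing a hard sequence at a random position.

Experts that are active only at certain times were studied by Freund, Schapire, Singer and Warmuth (1997) and by Blum and Mansour (2007). Devaine, Gaillard, Goude and Stoltz (2013) applied them to seasonal data. Theorem 3.1 uses the update of Freund et al. The regret bounds in these works involve the total number of experts, and we know of no local bound like Lemma 3.2. Its proof uses regularized leaders (Cesa-Bianchi and Lugosi, 2006). The division of the regularizer into two parts is inspired by the "big game, small game" method of Beck (2008).

## 2 Notations

A process $(X_t)_{t\ge1}$ with values in a measurable space $\mathcal X$ is **$T$-periodic** if $(X_{t+T})_{t\ge1}$ has the same law as $(X_t)_{t\ge 1}$. The case $T=1$ is stationarity.

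A forecaster is a measurable function $\hat a=\hat a(X_1,\dots,X_n)$ with values in a convex subset $\mathcal A$ of a Euclidean space. The loss $\ell:\mathcal A\times\mathcal X\to[0,\infty)$ is assumed **$\eta$-exp-concave**, that is, $a\mapsto e^{-\eta\ell(a,x)}$ is concave. In particular $\ell$ is convex in $a$. The logarithmic loss has $\eta=1$. The loss $\|a-x\|^2$ has $\eta=1/(2B^2)$ when $\|a-x\|\le B$.

Let $\mathcal F$ be a class of predictors $f:\mathcal X\to\mathcal A$. Longer memory is obtained by enlarging the state. We compare
$$
R(\hat a)=\mathbb E\,\ell(\hat a,X_{n+1})\qquad\text{and}\qquad R(f)=\mathbb E\,\ell(f(X_n),X_{n+1}).
$$

We fix a **base learner**. This is a rule that computes $a_i$ from $(x_1,y_1),\dots,(x_{i-1},y_{i-1})$ and $x_i$, and satisfies, for all sequences,
$$
\sum_{i=1}^N\ell(a_i,y_i)\le\sum_{i=1}^N\ell(f(x_i),y_i)+\mathrm{Reg}_N(f),
$$
with $\mathrm{Reg}_N(f)$ nondecreasing in $N$. When $|\mathcal F|=K$, exponential weights give $\mathrm{Reg}_N=\eta^{-1}\log K$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

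For $1\le r\le T\le n$, we write $L(T,r)=\{1\le t\le n:\ t\equiv r \bmod T\}$.

## 3 Main results

### 3.1 Main lemma: from progressions to the next observation

A sequential rule $b$ reads a string $x_0,x_1,\dots,x_n$. At round $t$ it plays $b_t=b_t(x_0,\dots,x_{t-1})\in\mathcal A$. We associate with it the forecaster
$$
\hat a=\frac1n\sum_{t=1}^n b_t(X_{n+1-t},\dots,X_n).\tag{1}
$$

**Lemma 3.1.** *Fix $T\le n$ and $f\in\mathcal F$. Assume that, for every string and every $r$,*
$$
\sum_{t\in L(T,r)}\big[\ell(b_t,x_t)-\ell(f(x_{t-1}),x_t)\big]\le\Delta .
$$
*Then $R(\hat a)\le R(f)+T\Delta/n$ for every $T$-periodic process.*

The forecaster (1) does not involve $T$. It is therefore enough to control the regret on all progressions at once.

This leads to a game on a finite family $\mathcal L$ of nonempty subsets of $\{1,\dots,n\}$, with repetitions allowed. Put $\mathcal L_t=\{L\in\mathcal L:t\in L\}$. At round $t$ we choose a probability $\lambda_t$ on $\mathcal L_t$. We then receive real numbers $z_t(L)$ such that
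$$
\sum_{L\in\mathcal L_t}\lambda_t(L)\,e^{z_t(L)}\le1.\tag{2}
$$
The aim is to keep $Z(L)=\sum_{t\in L}z_t(L)$ small for every $L$.

A strategy in this game defines a sequential rule. For $t\in L$, let $a_t(L)$ be the output at $x_{t-1}$ of the base learner trained on the pairs $(x_{s-1},x_s)$ with $s\in L$ and $s<t$. Set
$$
b_t=\sum_{L\in\mathcal L_t}\lambda_t(L)a_t(L),\qquad z_t(L)=\eta\big[\ell(b_t,x_t)-\ell(a_t(L),x_t)\big].
$$
Exp-concavity gives (2). If the strategy ensures $Z(L(T,r))\le c_T$ for all $r$, Lemma 3.1 yields
$$
R(\hat a)\le R(f)+\frac Tn\Big[\mathrm{Reg}_{\lceil n/T\rceil}(f)+\frac{c_T}\eta\Big].\tag{3}
$$

### 3.2 Application: an oracle inequality for all periods

Let $\mathcal L$ consist of all the progressions. Give $L(T,r)$ the initial weight $w=1/(2T^2\log^2(eT))$, and take
$$
\lambda_t(L)\ \propto\ w(L)\exp\Big(\sum_{s\in L,\ s<t}z_s(L)\Big).
$$

**Theorem 3.1.** *For every $T\le n$ and every $T$-periodic process, the resulting forecaster satisfies*
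$$
R(\hat a)\le\inf_{f\in\mathcal F}\Big\{R(f)+\frac Tn\mathrm{Reg}_{\lceil n/T\rceil}(f)\Big\}+\frac{T}{\eta n}\log\big(2T^2\log^2(eT)\big).
$$

*Proof.* The initial weights have sum at most $\sum_{T\ge1}1/(2T\log^2(eT))\le1$. By (2), the total weight never increases. Hence $w(L)e^{Z(L)}\le1$ for each $L$, and (3) applies. ∎

This forecaster needs only $\eta$ and polynomially many calls to the base learner. It does not estimate the period.

### 3.3 Long periods: a local lemma

The next lemma essentially replaces the size of $\mathcal L$ by the number $QN$ of members that a set of size $N$ can meet.

**Lemma 3.2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Assume that each time lies in exactly $Q$ members of $\mathcal L$, and that two distinct times lie together in at most $D\ge1$ members. Then, for every real $N\ge1$, some strategy ensures, for all $L\in\mathcal L$,*
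$$
Z(L)\le(1+\delta)\log(QN)+\delta\log n+C_\delta\log(2D)+\frac{2|L|}N .
$$

**Theorem 3.2.** *For every $Q\le n$ there is a forecaster such that, for every $T\le Q$ and every $T$-periodic process,*
$$
R(\hat a)\le\inf_{f\in\mathcal F}\Big\{R(f)+\frac Tn\mathrm{Reg}_{\lceil n/T\rceil}(f)\Big\}+(1+o(1))\frac{Q\log n}{\eta n},
$$
*where $o(1)$ depends only on $n$.*

*Proof.* Take the progressions of period at most $Q$, and $N=n/Q$. The number of progressions containing two times $t\ne t'$ is at most the number of divisors of $|t-t'|$. The divisor bound therefore gives $\log(2D)=o(\log n)$. Moreover $2|L(T,r)|/N\le4Q/T$. Apply (3) and let $\delta$ tend to zero slowly. ∎

We do not claim that this second forecaster is computationally efficient.

### 3.4 The exact price of an unknown period

We now specialize to binary prediction with $K\ge2$ experts. A state $x=(y,e)\in\{0,1\}\times(0,1)^K$ contains the current outcome and the probabilities that the experts announce for the next one. The predictors are $f_i(y,e)=e_i$, the action set is $\mathcal A=(0,1)$, and the loss is
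$$
\ell(a,y)=-y\log a-(1-y)\log(1-a).
$$
Let $\mathcal E_T(\hat a)$ be the supremum of $R(\hat a)-R(f_i)$ over all $T$-periodic processes and all $i$ with $R(f_i)<\infty$. Below, $Q$ and $K$ may depend on $n$.

**Theorem 3.3.** *If $Q\to\infty$ and $Q\log(KQ)=o(n)$, then*
$$
\inf_{\hat a}\ \max_{T\le Q}\ \mathcal E_T(\hat a)=(1+o(1))\,\frac Qn\,\log\big(K\min\{Q^2,n\}\big).
$$

For $Q\le\sqrt n$, the forecaster of Theorem 3.1 is thus minimax, constant included. For longer periods it can be beaten, but only by giving up its performance on stationary data.

**Theorem 3.4.** *Assume that $Q\to\infty$ and $Q\log K=o(n)$. Let $\hat a$ satisfy $\mathcal E_1(\hat a)\le A/n$, where $A\ge1$ and $\log A=o(\log(KQ))$. Then, for all but $o(Q)$ of the periods $T\in(Q,2Q]$,*
$$
\mathcal E_T(\hat a)\ge(1-o(1))\,\frac Tn\,\log(KT^2).
$$

## 4 Application to periodic Markov chains

### 4.1 Context

The lower bounds above use strongly dependent processes. The following result shows that weak dependence cannot improve the order of the price.

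**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. Let $Q\ge2$ and $Q\log Q\le n$. For every estimator $\hat p$, there is a sequence of independent Bernoulli variables, $T$-periodic for some $T\le Q$, such that*
$$
\mathbb E\big(\hat p-\mathbb P(X_{n+1}=1)\big)^2\ge c\,\frac{Q\log Q}n .
$$

### 4.2 Finite state space

Consider the non-homogeneous Markov chains on $\{1,\dots,k\}$ that are $T$-periodic for some $T\le Q$. Let $\mathcal M(n,k,Q)$ be the minimax value, over these chains, of
$$
\mathbb E\,\mathrm{KL}\big(\mathbb P(X_{n+1}\in\cdot\mid X_n)\,\big\|\,\hat a\big).
$$
Han, Jana and Wu (2023, Theorem 1) proved that $\mathcal M(n,k,1)\asymp(k^2/n)\log(n/k^2)$ for $3\le k\le c\sqrt n$, where $c$ and the implied constants are absolute.

**Corollary 4.1.** *There is an absolute $c>0$ such that, if $3\le k\le c\sqrt{n/Q}$ and $Q\log Q\le n$, then*
$$
\mathcal M(n,k,Q)\asymp\frac Qn\Big[k^2\log\frac n{Qk^2}+\log Q\Big].
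$$
*The rate is attained by a forecaster that does not depend on $Q$.*

### 4.3 Contracting chains

We return to the model of Alquier, Doukhan and Fan. Let $X_t=F_t(X_{t-1},\varepsilon_t)$ take values in a compact subset of the unit ball of $\mathbb R^d$. The innovations are i.i.d. and independent of $X_1$, and
$$
F_{t+T}=F_t,\qquad\mathbb E\|F_t(x,\varepsilon_t)-F_t(x',\varepsilon_t)\|\le\rho\|x-x'\|,\qquad\rho<1.
$$
The law of $X_1$ is arbitrary, so the process itself need not be periodic.

Let $\mathcal F$ be a class of 1-Lipschitz maps from $\mathbb R^d$ to the unit ball. Let $\mathcal H(\epsilon)$ be the logarithm of its $\epsilon$-covering number, for the uniform norm on the ball of radius 2.

**Corollary 4.2.** *For every $\epsilon\in(0,1)$ there is a randomized forecaster, depending only on $\mathcal F$, $\epsilon$ and $n$, such that*
$$
\mathbb E\|X_{n+1}-\hat a\|^2\le\inf_{f\in\mathcal F}\mathbb E\|X_{n+1}-f(X_n)\|^2+C\Big[\epsilon+\frac{T(\mathcal H(\epsilon)+\log(eT))}n+\frac{dn\rho^{n/2}}\epsilon\Big],
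$$
*where $C$ is absolute.*

With $\epsilon=1/n$, the rate $\sqrt{T\mathcal H/n}$ for the averaged risk becomes $T(\mathcal H+\log(eT))/n$ for the next observation. Contraction serves only to forget $X_1$.

## 5 Proofs

### 5.1 Proof of Lemma 3.1

For $s>t$, put $e(t,s)=\mathbb E\,\ell(b_t(X_{s-t},\dots,X_{s-1}),X_s)$. By periodicity, $e(t,s+T)=e(t,s)$.

Fix $r$, let $t^*=\max L(T,r)$, and run $b$ on the string $x_j=X_{n+1-t^*+j}$. Round $t\in L(T,r)$ then concerns the time $n+1-(t^*-t)$, which is congruent to $n+1$ modulo $T$. Taking expectations in the assumption gives
$$
\sum_{t\in L(T,r)}e(t,n+1)\le|L(T,r)|\,R(f)+\Delta .
$$
Sum over $r$, divide by $n$, and use the convexity of $\ell$. ∎

### 5.2 Proof of Lemma 3.2

Let $\Sigma$ be the set of positive probability vectors $\pi$ on $\mathcal L$. For $c\subset\mathcal L$, let $\Gamma(c)\supset c$ be the set of members that meet some member of $c$. Define
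$$
\nu(c)=\pi(\Gamma(c)),\qquad H_c(\pi)=\sum_{L\in c}\pi(L)\log\frac{\pi(c)}{\pi(L)} .
$$
For $h:\mathcal L\to\mathbb R$, let $\|h\|^2=\sum\pi h^2$ and let $\bar h_c$ be the $\pi$-mean of $h$ on $c$. Then $\bar h_c^2\le\|h\|^2/\pi(c)$. For a time $s$, we write $m_s$, $H_s$ and $\bar h_s$ for $\pi(\mathcal L_s)$, $H_{\mathcal L_s}$ and $\bar h_{\mathcal L_s}$. We also write $\nu(L)$ and $\Gamma(L)$ when $c=\{L\}$.

The symbol $\mathcal D$ denotes minus the second derivative at $\tau=0$ along the path $\pi(1+\tau h)$. If $a,b$ are positive affine functions of $\tau$ with logarithmic derivatives $\alpha,\beta$ at 0, then
$$
\mathcal D\Big[a\log\frac ba\Big]=a(\alpha-\beta)^2,\qquad\mathcal D\Big[-\frac{a^2}b\Big]=\frac{2a^2}b(\alpha-\beta)^2.\tag{4}
$$
In particular, $\mathcal DH_c=\sum_{L\in c}\pi(L)(h(L)-\bar h_c)^2$.

We first reduce the game to the construction of a regularizer.

**Lemma 5.1.** *Let $\Psi$ be bounded on $\Sigma$, and assume that $\Psi-H_s$ is concave for every $s$. Then some strategy ensures, for all $L$,*
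$$
Z(L)\le\sup\Psi-\liminf_{\pi(L)\to1}\Psi(\pi)+1 .
$$

*Proof.* The function $\Psi$ is concave. Add $H_{\mathcal L}/\log(2|\mathcal L|)$ to it, which costs at most 1. Entropy has infinite slope at the boundary. Hence, for every vector $Z$, the supremum
$$
\Phi(Z)=\sup_{\pi\in\Sigma}\{\langle\pi,Z\rangle+\Psi(\pi)\}
$$
is attained at a unique $\pi^*\in\Sigma$.

At round $s$, let $Z$ be the vector of current sums, and play $\lambda=\pi^*(\cdot\mid\mathcal L_s)$. The function $W=\langle\cdot,Z\rangle+\Psi-H_s$ is concave, and $W+H_s$ is maximal at $\pi^*$. Therefore
$$
W(\pi)\le W(\pi^*)-\langle\nabla H_s(\pi^*),\pi-\pi^*\rangle=\Phi(Z)+\sum_{L\in\mathcal L_s}\pi(L)\log\lambda(L).
$$
Extend $z_s$ by zero outside $\mathcal L_s$. Jensen's inequality and (2) give
$$
\langle\pi,Z+z_s\rangle+\Psi(\pi)\le\Phi(Z)+\sum_{L\in\mathcal L_s}\pi(L)\log\frac{m_s\lambda(L)e^{z_s(L)}}{\pi(L)}\le\Phi(Z).
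$$
So $\Phi$ never increases, and its final value is at most $\sup\Psi$. Let $\pi(L)\to1$ to conclude. ∎

The regularizer will have two parts. The next two lemmas build the part that handles members whose neighbourhood is not much heavier than themselves.

**Lemma 5.2.** *Let $B\ge1$ and $\beta\in(0,1)$. There are $C=C(B,\beta)$ and a $C^2$ concave function $\varphi$ on $\{x\in\mathbb R_+^{\mathcal L}:\|x\|_1\le B\}$ such that $0\le\varphi(x)\le C\log(2D)\|x\|_1$ and*
$$
\Big(\sum_{L\in\mathcal L_s}\xi_L\Big)^2\le-C\varphi''(x)[\xi,\xi]+\beta\sum_{L:\,x_L>0}\frac{\xi_L^2}{x_L}
$$
*for every $s$ and every $\xi$ supported in the support of $x$.*

*Proof.* Put $y_0=\beta/4$, $\theta=y_0^2/(5BD)$ and $\zeta(u)=\theta u/(u+\theta)$, so that $\zeta(u)\le\min(u,\theta)$. Let $y_s=\sum_{L\in\mathcal L_s}\zeta(x_L)$.

Fewer than $j=\lceil2B/y_0\rceil\le3B/y_0$ times satisfy $y_s>y_0$. Indeed, Bonferroni's inequality applied to $j$ such times would give $B\ge jy_0-j^2D\theta/2>B$.

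Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=1+\log\frac{B+\theta}{u+\theta}$, and set
$$
\varphi(x)=\Big(1+\frac{18B^3}{y_0}\Big)\sum_L\psi(x_L)-\sum_s(y_s-y_0)_+^3 .
$$
The last sum is at most $(3B^3/y_0)\|x\|_1$, which gives the bounds on $\varphi$.

Let dots denote derivatives in the direction $\xi$, and put $E=\sum_L\xi_L^2/(x_L+\theta)$. Since $-\ddot y_s\le2E$, we have
$$
-\varphi''(x)[\xi,\xi]\ge E+6\sum_s(y_s-y_0)_+\,\dot y_s^2 .
$$
Next, $0\le1-\zeta'(u)\le2u/(u+\theta)$, so the Cauchy–Schwarz inequality gives
$$
\Big(\sum_{L\in\mathcal L_s}\xi_L-\dot y_s\Big)^2\le4BE .
$$
It remains to bound $\dot y_s^2$. If $y_s\ge2y_0$, then $\dot y_s^2\le-\varphi''(x)[\xi,\xi]/(6y_0)$. Otherwise, $u\zeta'(u)^2\le\zeta(u)$ and Cauchy–Schwarz give $\dot y_s^2\le2y_0\sum\xi_L^2/x_L$. ∎

**Lemma 5.3.** *Let $\epsilon\in(0,1)$ and $\varrho\ge2D$. There is a continuous function $\Psi_2$ on $\Sigma$, with $0\le\Psi_2\le C_\epsilon\log\varrho$, that has the following two properties at every $\pi$.*

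1. *Near $\pi$, there is a $C^2$ concave function $\Xi\ge\Psi_2$ with $\Xi(\pi)=\Psi_2(\pi)$.*
2. *For every $s$, the set $\{L\in\mathcal L_s:\nu(L)<\varrho\,\pi(L)\}$ splits into $A_0$ and $A_1$ such that, for all $h$,*
$$
\sum_{A_0}\pi h^2+\sum_{A_1}\pi(h-\bar h_s)^2\le\epsilon\big(\mathcal D\Xi+\|h\|^2\big).
$$

*Proof.* Put $J=14/\epsilon$ and $J_1=10J^2$. Take $\varphi$ and $C$ from Lemma 5.2 with $B=2J_1$ and $\beta=J^{-3}J_1^{-2}$. Let $\Lambda=C\log(2D)$.

A configuration is a partition of $\mathcal L$ into blocks, each of which is given a type. Write
$$
U_c=H_c+4J\pi(c)\log\frac{\nu(c)}{\pi(c)},\qquad x^c=\frac{\pi\mathbf 1_{\Gamma(c)}}{\pi(c)} .
$$
The types and their costs are as follows.

| Type | Allowed when | Cost |
|---|---|---|
| idle | $c$ is a singleton | $(4J\log\varrho+\Lambda J_1)\,\pi(c)$ |
| plain | always | $U_c+\Lambda J_1\pi(c)$ |
| marked | $\nu(c)\le2J_1\pi(c)$ | $U_c+\Lambda\nu(c)+\pi(c)\varphi(x^c)$ |

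All the terms are nonnegative and concave in $\pi$. Let $\Psi_2(\pi)$ be the least total cost. Making every member idle shows that $\Psi_2\le4J\log\varrho+\Lambda J_1$.

Fix an optimal configuration at $\pi$, and let $\Xi$ be its cost as a function. Comparing types shows three things:

* a marked block has $\nu(c)\le J_1\pi(c)$;
* a plain block has $\nu(c)\ge J_1\pi(c)/2$;
* a member with $\nu(L)<\varrho\,\pi(L)$ is not idle.

By the first fact, the configuration remains allowed near $\pi$. This gives property 1 and upper semicontinuity. Lower semicontinuity holds because there are finitely many configurations, each allowed on a closed set.

Fix $s$ and write $m=m_s$. Call a block *local* if it contains a member of $\mathcal L_s$ and $\nu(c)\le Jm$. We claim that the ratios $\nu(c)/\pi(c)$ of two local plain blocks differ by a factor larger than $1+1/(4J)$.

Suppose that $c,c'$ contradict this. Both neighbourhoods contain $\mathcal L_s$, so
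$$
\nu(c\cup c')\le\nu(c)+\nu(c')-m\le\Big(1-\frac1{2J}\Big)\big(\nu(c)+\nu(c')\big).
$$
The ratio of $c\cup c'$ is then at most $e^{-1/(4J)}$ times the smaller of the two ratios. Merging them into one plain block lowers the logarithmic terms by at least $\pi(c\cup c')$. It raises the entropy terms by at most $\pi(c\cup c')\log2$. This contradicts optimality and proves the claim.

Summing a geometric series, we obtain
$$
\sum_{c\ \text{local, plain}}\frac{\pi(c)}{\nu(c)}\le\frac{2(4J+1)}{J_1}\le\frac1J .\tag{5}
$$

Among the members in property 2, let $A_1$ consist of those in local marked blocks, and let $A_0$ be the rest. For $L\in A_0$ in a block $c$,
$$
h(L)^2\le3(h(L)-\bar h_c)^2+3(\bar h_c-\bar h_{\Gamma(c)})^2+3\|h\|^2/\nu(c).
$$
This block is either local and plain, or has $\nu(c)>Jm$. By (4) and (5),
$$
\sum_{A_0}\pi h^2\le3\mathcal D\Xi+6\|h\|^2/J .
$$

Now let $c$ be local and marked, so that $m/J_1\le\pi(c)\le Jm$. Put $\xi=x^c(h-\bar h_c)$. Then
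$$
\mathcal D[\pi(c)\varphi(x^c)]=-\pi(c)\varphi''(x^c)[\xi,\xi],\qquad\sum_{L\in\mathcal L_s}\xi_L=\frac m{\pi(c)}(\bar h_s-\bar h_c),
$$
and
$$
\pi(c)\sum_{L\in\Gamma(c)}\frac{\xi_L^2}{x^c_L}=\sum_{\Gamma(c)}\pi(h-\bar h_c)^2\le4J_1\|h\|^2 .
$$
Lemma 5.2 gives
$$
(\bar h_s-\bar h_c)^2\le\frac{J^2}{\pi(c)}\Big(C\,\mathcal D[\pi(c)\varphi(x^c)]+4\beta J_1\|h\|^2\Big).
$$
The numbers $\pi(c\cap\mathcal L_s)/\pi(c)$ are at most 1, and their sum over these blocks is at most $J_1$. Consequently,
$$
\sum_{A_1}\pi(h-\bar h_s)^2\le(2+2J^2C)\,\mathcal D\Xi+8\|h\|^2/J .
$$
Add the two bounds, and multiply $\Psi_2$ and $\Xi$ by $(5+2J^2C)/\epsilon$. ∎

*Proof of Lemma 3.2.* It is enough to treat small $\delta$, with $O(\delta)$ in place of $\delta$ in the conclusion. Constants in $O(\cdot)$ are absolute. Put
$$
\epsilon=\delta^4,\quad k=\lceil D/\epsilon\rceil,\quad\varrho=k/\epsilon,\quad\kappa=\epsilon^{-2},\quad\omega=2\kappa+2\log(1/\epsilon).
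$$
Let $\Psi_2$ be given by Lemma 5.3.

**Step 1: the main regularizer.** Split each mass $\pi(L)$ into nonnegative portions $\gamma(L,\sigma)$, indexed by $\sigma\in\{0\}\cup L$. For a time $\sigma$, let $\mu_\sigma=\sum_{L\ni\sigma}\gamma(L,\sigma)$. We require
$$
\sum_\sigma\gamma(L,\sigma)=\pi(L),\qquad\gamma(L,\sigma)\le\mu_\sigma/k\quad\text{for }\sigma\ne0.\tag{6}
$$
If $Q<k$, this forces the portions with $\sigma\neq0$ to vanish, and we delete them.

Set $V(L,0)=\Gamma(L)$, and $V(L,\sigma)=\mathcal L_\sigma$ for $\sigma\ne0$. Let $\Psi_1(\pi)$ be the maximum, under (6), of
$$
F(\pi,\gamma)=\sum_{L,\sigma}\gamma\log\frac{\pi(V)}\gamma-\delta\sum_{L,\sigma}\gamma\log\gamma+\sum_{\sigma\ne0}\Big(\omega\mu_\sigma-\kappa\frac{\mu_\sigma^2}{m_\sigma}\Big)-\kappa\sum_L\frac{\gamma(L,0)^2}{\pi(L)} .
$$
The function $F$ is jointly concave and (6) is a convex constraint. So $\Psi_1$ is concave, hence continuous on $\Sigma$.

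The maximizer $\gamma$ is unique by strict concavity, and is therefore continuous in $\pi$. It is also positive. Indeed, giving the same small value to all portions with $\sigma\ne0$ yields a positive feasible point, and entropy has infinite slope at zero.

Put $y(\pi)=\sum_L\pi(L)|L|/N$. We have $\sum_{L,\sigma}\pi(V(L,\sigma))\le2Q\sum_{\sigma\ne0}m_\sigma=2QNy$, and there are at most $2nQ$ portions. Jensen's inequality and $\log(2y)\le y$ give
$$
-2\kappa\le\Psi_1\le\log(QN)+y+\delta\log(2nQ)+\omega .\tag{7}
$$

**Step 2: a consequence of optimality.** Fix $\pi$ and $s$, and write $m=m_s$. We claim that fewer than $k$ members of $\mathcal L_s$ satisfy
$$
\gamma(L,0)/\nu(L)>\epsilon\,\pi(L)/m .\tag{8}
$$
Since $\nu(L)\ge m$, inequality (8) implies $\gamma(L,0)>\epsilon\pi(L)$.

Suppose that $k$ members satisfy (8). For each of them, move the same small mass from $(L,0)$ to $(L,s)$. This preserves (6). Each member contributes at least $(1+\delta)\log\epsilon+\omega-2\kappa>0$ to the derivative of $F$, a contradiction.

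Let $A$ be the set of $L\in\mathcal L_s$ that satisfy both (8) and $\nu(L)<\varrho\,\pi(L)$. The claim gives
$$
\sum_{L\in\mathcal L_s\setminus A}\frac{\gamma(L,0)}{\nu(L)}\le\epsilon+\frac k\varrho=2\epsilon .\tag{9}
$$

**Step 3: comparison of quadratic forms.** Let $h$ and $g$ satisfy
$$
\sum_\sigma\gamma(L,\sigma)g(L,\sigma)=\pi(L)h(L)\quad\text{for all }L.\tag{10}
$$
Put $G=\sum\gamma g^2$, so that $G\ge\|h\|^2$, and put $M=\sum\gamma(g-\bar h_V)^2$. Along the path $(\pi(1+\tau h),\gamma(1+\tau g))$, formula (4) gives
$$
\mathcal DF=M+\delta G+2\kappa\sum_{\sigma\ne0}\frac1{m_\sigma}\Big(\sum_{L\ni\sigma}\gamma(L,\sigma)\big(g(L,\sigma)-\bar h_\sigma\big)\Big)^2+2\kappa\sum_L\frac{\gamma(L,0)^2}{\pi(L)}\big(g(L,0)-h(L)\big)^2 .
$$
Take $\Xi$, $A_0$ and $A_1$ from Lemma 5.3, and set $I=\mathcal DF+\mathcal D\Xi$. We shall prove that
$$
\mathcal DH_s\le(1+O(\delta))\,I .\tag{11}
$$
Put $E=\epsilon(I+G)$. Since $G\le I/\delta$, we have $E\le2\delta^3I$.

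Divide the portions $(L,\sigma)$ with $L\in\mathcal L_s$ into two sets. The set $S$ contains all the $(L,s)$, together with the $(L,0)$ for $L\in A\cap A_1$. The set $P$ contains the others. We need three estimates.

First, let $\sigma\notin\{0,s\}$. At most $D$ members contain both $s$ and $\sigma$. By (6), their portions at $\sigma$ have total mass at most $\epsilon\mu_\sigma$. Hence
$$
\sum_{L\in\mathcal L_s}\sum_{\sigma\notin\{0,s\}}\gamma(L,\sigma)\bar h_\sigma^2\le\epsilon\sum_{\sigma\ne0}\mu_\sigma\bar h_\sigma^2\le2\epsilon(M+G)\le2E .
$$
Second, (9) gives
$$
\sum_{L\in\mathcal L_s\setminus A}\gamma(L,0)\,\bar h_{\Gamma(L)}^2\le2\epsilon\|h\|^2\le2E .
$$
Third, $\gamma(L,0)>\epsilon\pi(L)$ on $A$, so the last term of $\mathcal DF$ gives $\sum_A\gamma(L,0)(g(L,0)-h(L))^2\le E$. With Lemma 5.3, this yields
$$
\sum_{A\cap A_0}\gamma(L,0)g(L,0)^2+\sum_{A\cap A_1}\gamma(L,0)\big(g(L,0)-\bar h_s\big)^2\le4E .\tag{12}
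$$

On the portions covered by the first two estimates, use $g^2\le(1+\delta)(g-\bar h_V)^2+(2/\delta)\bar h_V^2$. The portions $(L,s)$ already appear in $M$ with centre $\bar h_s$. Together with (12), we get
$$
\sum_P\gamma g^2+\sum_S\gamma(g-\bar h_s)^2\le(1+\delta)M+O(E/\delta).\tag{13}
$$
The term $\sigma=s$ of $\mathcal DF$, inequality (12) and Cauchy–Schwarz also give
$$
\Big|\sum_S\gamma(g-\bar h_s)\Big|=O(\sqrt{mE}).\tag{14}
$$

By (10), $\sum_{P\cup S}\gamma(g-\bar h_s)=0$. Using Jensen's inequality and then this identity,
$$
\mathcal DH_s\le\sum_{P\cup S}\gamma(g-\bar h_s)^2\le\sum_P\gamma g^2+\sum_S\gamma(g-\bar h_s)^2+2\bar h_s\sum_S\gamma(g-\bar h_s).
$$
Since $\bar h_s^2\le G/m$, the last term is $O(\sqrt{GE})=O(\delta I)$ by (14). With (13), this proves (11).

**Step 4: concavity.** Let $C_0$ be the constant implicit in (11), and define
$$
\Psi=(1+C_0\delta)(\Psi_1+\Psi_2-y).
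$$
Fix $h$ with $\sum\pi h=0$. Let $\gamma^\pm$ be the maximizers at $\pi^\pm=\pi(1\pm\tau h)$. Their midpoint is feasible at $\pi$. Define $g$, which depends on $\tau$, by $\gamma^+-\gamma^-=2\tau\gamma g$. It satisfies (10).

As $\tau\to0$, we have $\gamma^\pm\to\gamma$, and $F$ is $C^2$ near $(\pi,\gamma)$. Hence
$$
2\Psi_1(\pi)-\Psi_1(\pi^+)-\Psi_1(\pi^-)\ge\tau^2\big(\mathcal DF-o(1)\,G\big)\ge(1-o(1))\,\tau^2\,\mathcal DF .
$$
The same second difference of $\Psi_2$ is at least $\tau^2\mathcal D\Xi-o(\tau^2)$. By (11), the continuous function $\Psi-H_s$ has nonpositive upper symmetric second derivative at every point and in every direction. By Schwarz's criterion, it is concave.

Lemma 5.1 now applies. The stated bound follows from (7), from $0\le\Psi_2\le C_\epsilon\log\varrho$, and from the fact that $y\to|L|/N$ as $\pi(L)\to1$. ∎

### 5.3 Proofs of Theorems 3.3 and 3.4

Fix a forecaster $\hat a$, take $n$ large, and put $\epsilon_0=n^{-3}$.

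A **script** is a sequence of rounds $(e_t,y_t)_{1\le t\le B}$, where $e_t\in(0,1)^K$ is the vector of announcements and $y_t$ is the outcome. A round is *blank* if every expert announces $\epsilon_0$ and the outcome is 0. Extend the script by blank rounds for $t\le0$, and put
$$
x_t=(y_t,e_{t+1}),\qquad p_t=\hat a(x_{t-n},\dots,x_{t-1}).
$$
Thus $p_t$ depends only on $e_t$ and the earlier rounds. The *regret* on a residue class modulo $T$, against expert $i$, is the sum of $\ell(p_t,y_t)-\ell(e_{t,i},y_t)$ over the rounds $1\le t\le B$ in that class.

**Lemma 5.4.**

1. *If this regret is at least $\Delta\ge0$, then $\mathcal E_T(\hat a)\ge T\Delta/(n+B+T)-2\epsilon_0$.*
2. *Assume that $\log K\le n$ and that $\lfloor K/2\rfloor$ experts make identical announcements. Then one can append at most $T\log_2K$ rounds so that the regret against one of these experts increases by at least $\log K-3$.*

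*Proof.* 1. Let $P$ be the least multiple of $T$ with $P\ge n+B$. Pad the script with blank rounds up to length $P$, and repeat it periodically in both directions. Choose $\tau$ uniformly among the $P/T$ elements of the residue class in $[1,P]$, and set $X_t=x_{\tau-n-1+t}$. This process is $T$-periodic.

If $\tau\le B$, the forecaster outputs $p_\tau$, because at least $n$ blank rounds precede the script. If $\tau>B$, the expert loses at most $2\epsilon_0$. Averaging over $\tau$ gives the claim.

2\. Keep $2^j$ of these experts, where $j=\lfloor\log_2K\rfloor-1$. At each of the next $j$ times in the residue class, let half of the remaining experts announce $\epsilon_0$ and half announce $1-\epsilon_0$. Choose an outcome to which the forecaster gives probability at most $1/2$, and keep the experts that were right. Leave the other rounds blank. The regret against the last expert increases by at least $j(\log2-2\epsilon_0)$. ∎

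From now on, the experts form two groups, numbered 0 and 1. Each has at least $\lfloor K/2\rfloor$ members, who make identical announcements.

*Proof of Theorem 3.3.* The upper bound follows from Theorems 3.1 and 3.2.

For the lower bound, fix a small $\alpha>0$. Let $\mathcal T$ be the set of primes in $[(1-\alpha)Q,Q]$, so that $|\mathcal T|\sim\alpha Q/\log Q$. Put
$$
H=\lfloor(1-2\alpha)Q\log_2Q\rfloor,\qquad M=\min\{Q,n/Q\}^{1-\alpha},\qquad j^*=\max\{0,\lfloor\log_2(MQ^{-2\alpha})\rfloor\}.
$$
We build a random script made of $H$ rounds followed by $j^*$ blocks of $\lfloor QM\rfloor$ rounds. Its length is both $o(n)$ and $o(Q^2)$. In particular, two progressions with different periods in $\mathcal T$ share at most one round.

Each round is blank or *active*. In an active round, group 0 announces $\epsilon_0$ and group 1 announces $1-\epsilon_0$.

Draw $S=\lfloor Q^{1-\alpha}\rfloor$ independent *players*. Each has a uniform period in $\mathcal T$, a uniform residue, and a uniform colour in $\{0,1\}$. A player is *clean* if its progression shares none of the first $H$ rounds with another player. It contains $O(\log Q)$ of these rounds. So, given its own data, it is clean with probability $1-o(1)$.

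The *score* of a clean player is the forecaster's total loss on the active rounds of its progression. Other players have score zero.

**First stage.** The first $H$ rounds are active. The outcome of a round is the colour of the first player containing it, or an independent fair coin if there is none.

Fix a player with progression $L$, and a time $t\le H$. Condition on $t\in L$ and on the player's colour. Consider the coins before time $t$, with those on $L$ replaced by that colour. The density of this sequence with respect to fair coins is $\sum_{T\in\mathcal T}w_T\Lambda_T$, where $w_T\le2/|\mathcal T|$ is the conditional probability of the period $T$.

The density $\Lambda_T$ depends only on the times $t-T,t-2T,\dots$, and these sets are disjoint for different $T$. Under fair coins the $\Lambda_T$ are therefore independent, with mean 1 and second moment at most $2^{H/T}\le Q^{1-\alpha}$. The $\chi^2$-divergence is thus at most $2Q^{1-\alpha}/|\mathcal T|=o(1)$.

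When the player is clean, $p_t$ is a function of this sequence and of the other players. Up to $o(1)$ in total variation, $p_t$ is then independent of the colour. For every $p\in(0,1)$,
$$
\tfrac12\min\{2,-\log p\}+\tfrac12\min\{2,-\log(1-p)\}\ge\log2 .
$$
Given $t\in L$, round $t$ therefore adds at least $\log2-o(1)$ to the expected score, uniformly in $t$. Since $\mathbb P(t\in L)\ge1/Q$, the expected score after this stage is at least $(1-2\alpha-o(1))\log Q$.

**Second stage.** We now run a knockout tournament. Let $V_0$ be the set of all players. For $0\le j<j^*$, join two players in a graph $G_j$ when:

* both are clean;
* their colours differ and their periods differ;
* they share a round of block $j$ that belongs to no other player.

Choose a maximum matching of $G_j$ restricted to $V_j$. The common round of each matched pair is active and its outcome is a fresh fair coin. The player of that colour enters $V_{j+1}$. Each unmatched player of $V_j$ enters $V_{j+1}$ independently with probability $1/2$. All other rounds of the block are blank.

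For a clean survivor, the group of its colour has been right at every active round of its progression.

We next bound the size of the matching. Put $q=M/(2Q)$. A player has between $M-2$ and $M/(1-\alpha)+1$ rounds in the block. Another player contains a given round with probability between $1/Q$ and $1/((1-\alpha)Q)$. Given two players, the others avoid the $O(\log Q)$ relevant rounds with probability $1-o(1)$. Writing $\sim$ for adjacency in $G_j$, we obtain
$$
\mathbb P(1\sim2)\ge(1-o(1))\,q,\qquad\mathbb P(1\sim2,\ 1\sim3)\le(1+O(\alpha))\,q^2 .
$$

Given the players, each belongs to $V_j$ with probability $2^{-j}$. Two players adjacent in $G_j$ cannot have met earlier, so both belong to $V_j$ with probability $4^{-j}$. Any three belong to $V_j$ with probability at most $8^{-j}$.

Put $v=S2^{-j}$ and $d=vq$, so that $d\ge Q^\alpha/4$. For degrees in the graph induced on $V_j$,
$$
\mathbb E|V_j|=v,\qquad\mathbb E\sum\deg\ge(1-o(1))vd,\qquad\mathbb E\sum\deg(\deg-1)\le(1+O(\alpha))vd^2 .
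$$
Hence $\mathbb E\sum(\deg-d)^2=O(\alpha)vd^2$, and $\mathbb E\sum|\deg-d|=O(\sqrt\alpha)\,vd$.

Deleting at most $\sum|\deg-d|$ edges makes the maximum degree at most $\lceil d\rceil$. The graph is bipartite, so by König's theorem the remaining edges split into $\lceil d\rceil$ matchings. The maximum matching therefore has expected size at least $(1-O(\sqrt\alpha))v/2$.

Let $W_j$ be $2^j/S$ times the total score of $V_j$ before block $j$. Each player of $V_j$ survives with probability $1/2$. Each match adds at least $\log2$ in expectation to the score of its winner. So
$$
\mathbb EW_{j+1}\ge\mathbb EW_j+(1-O(\sqrt\alpha))\log2 .
$$
Adding the two stages gives
$$
\mathbb EW_{j^*}\ge(1-O(\sqrt\alpha))\log\min\{Q^2,n\}.
$$
Since $\mathbb E[2^{j^*}|V_{j^*}|/S]=1$, some realization has a clean survivor with at least this score. The group of its colour loses $o(1)$ on its progression, and its period is at least $(1-\alpha)Q$. Apply part 2 and then part 1 of Lemma 5.4, and let $\alpha\to0$. ∎

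*Proof of Theorem 3.4.* Let group 0 always announce $1/Q$, and let group 1 always announce $1-\epsilon_0$. Consider any such script of length at most $3Q$. By Lemma 5.4 with $T=1$, the regret over all its rounds is at most $2A+1$. Group 0 loses at most $2/Q$ on an outcome 0, and loses $\log Q$ on an outcome 1.

On the script made of $Q$ zeros, this gives $\sum_{r\le Q}p_r\le2A+3$. Choose $r\le Q$ with $p_r\le(2A+3)/Q$.

On the script made of $r-1$ zeros, a one and $2Q$ zeros, it gives
$$
\sum_{T\le2Q}p_{r+T}\le2A+7+\log(Qp_r)\le4A+9 .
$$
So all but $Q/\log Q$ values of $T\in(Q,2Q]$ satisfy $p_{r+T}\le(4A+9)(\log Q)/Q$.

For such a $T$, stop the script at round $r+T$ and change the last outcome to 1. The class of $r$ modulo $T$ then contains only the rounds $r$ and $r+T$. The regret on this class against group 1 is at least
$$
2\log Q-2\log(4A+9)-\log\log Q-1 .
$$
The two parts of Lemma 5.4 conclude the proof. ∎

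### 5.4 Proofs for Section 4

*Proof of Proposition 4.1.* Put $\beta^2=c_0Q\log Q/n$, with $c_0$ small. Let $P_0$ be the law of fair coins. Let $\mathcal T$ be the set of primes in $(Q/2,Q]$, so that $|\mathcal T|\gtrsim Q/\log Q$. Under $P_T$, the $X_t$ are independent, with mean $1/2+\beta$ if $T$ divides $n+1-t$ and mean $1/2$ otherwise.

Let $\bar P$ be the uniform mixture of the $P_T$. For the first $n$ observations,
$$
\chi^2(\bar P,P_0)=\frac1{|\mathcal T|^2}\sum_{T,T'}\Big[(1+4\beta^2)^{\lfloor n/\mathrm{lcm}(T,T')\rfloor}-1\Big]\le\frac{Q^{8c_0}-1}{|\mathcal T|}+e^{16c_0}-1 .
$$
This is $O(c_0)$, uniformly in $Q\ge2$. For $c_0$ small, the total variation distance is at most $1/2$. Therefore
$$
\mathbb E_{P_0}(\hat p-\tfrac12)^2+\mathbb E_{\bar P}(\hat p-\tfrac12-\beta)^2\ge\beta^2/4 .\qquad∎
$$

*Proof of Corollary 4.1.* As base learner, use Laplace's add-one estimator separately for each current state. On $N$ symbols, its regret against any distribution is at most $\log\binom{N+k-1}{k-1}\le k\log(e(1+N/k))$. Summing over the states and using concavity,
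$$
\mathrm{Reg}_N\le k^2\log\big(e(1+N/k^2)\big).
$$
Theorem 3.1, with $f$ equal to the transition kernel at time $n+1$, gives the upper bound.

For the lower bound, let a stationary chain move only at the times congruent to $n+1$ modulo $Q$. The resulting chain is $Q$-periodic, and the sample reveals $\lceil n/Q\rceil$ consecutive states of the original one. So $\mathcal M(n,k,Q)\ge\mathcal M(\lceil n/Q\rceil,k,1)$, and the theorem of Han, Jana and Wu gives the first term. Proposition 4.1 and Pinsker's inequality give the second. ∎

*Proof of Corollary 4.2.* We may assume $T\le\lfloor n/2\rfloor$, since the bound is otherwise trivial.

The $T$-step kernel contracts the Wasserstein distance, so it has an invariant law. Start a chain $\tilde X$ from this law, with the same innovations as $X$. Then $\tilde X$ is $T$-periodic and $\mathbb E\|X_t-\tilde X_t\|\le2\rho^{t-1}$.

At each time, round both chains to the same cubic grid of mesh $\epsilon/\sqrt d$, shifted by an independent uniform vector. Rounding moves a point by at most $\epsilon$. The two rounded values differ with probability at most $2d\rho^{t-1}/\epsilon$. The rounded version of $\tilde X$ is still $T$-periodic.

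Apply the forecaster of Theorem 3.1 to the last $\lfloor n/2\rfloor$ rounded observations. Take $\eta=1/18$, and use exponential weights on an $\epsilon$-net of $\mathcal F$ as base learner. The theorem gives the oracle inequality for the rounded version of $\tilde X$.

The loss is bounded and Lipschitz on the relevant balls, and the predictors are 1-Lipschitz. Passing from $\tilde X$ to $X$ therefore costs $O(dn\rho^{n/2}/\epsilon)$. Removing the rounding and the net costs $O(\epsilon)$. ∎
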